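# Privacy Loss of Unprojected DP-SGD Converges Under a Moment Bound, but the Limit Is Only Logarithmically Small

Claude

*Autonomous unpublished manuscript*

**Abstract.** When DP-SGD is projected onto a bounded set and only its last iterate is released, its privacy parameter $\delta$ stays of order $1/n$ at every horizon, whatever the loss. Implementations seldom project. We ask what remains of this guarantee if the iterates are merely bounded on average. We show that a bound on their $k$-th moment makes the privacy loss converge, and we determine the worst-case limit, including its leading constant, in every dimension $d\ge2$. The limit is proportional to $[(2+k/d)\log n]^{-k}$. To first order it depends on neither $\varepsilon$ nor the batch size. Thus no moment bound, of any order, can replace the projection. We also give bounds for finite horizons in which the probability of leaving a bounded set is paid once rather than at every iteration. These yield a convergent bound for regularized DP-SGD.

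## I. Introduction

Differentially private stochastic gradient descent (DP-SGD) [1] clips per-sample gradients and perturbs their average with Gaussian noise. Composition theorems charge for each iteration, so their guarantees eventually become vacuous. In the hidden state setting [2], where only the last iterate is published, the charge can stop growing. This was first shown for strongly convex and convex losses [3]–[5].

Asoodeh and Diaz [6] dispensed with convexity. They proved that if the iterates are projected onto a bounded set, then $\delta$ never exceeds a constant multiple of the sampling rate. For $n$ records and a fixed batch size, this is $O(1/n)$. Some confinement is necessary, since otherwise a suitable loss makes the last iterate as revealing as the whole trajectory [7].

In practice the weights are rarely confined by a projection. They simply tend to remain of moderate size. One such situation, weight decay, is treated in [6] by a coupling with a projected process. That coupling must succeed at every iteration, and the convergence of the resulting bound is left open. Behind this difficulty lies a more basic question: *how much privacy follows from the bare fact that training does not diverge?* We answer it when non-divergence is expressed as a moment bound.

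### A. Our Contributions and Techniques

For a dataset $\mathcal X=(x_1,\dots,x_n)$, unprojected DP-SGD is the process in $\mathbb R^d$ given by
$$W_t=\psi_{B_t}(W_{t-1})+\sigma Z_t,\qquad \psi_B(w)=w-\frac{\eta}{|B|}\sum_{i\in B}\mathrm{Clip}\big(\nabla\ell(w,x_i)\big).\tag{1}$$
Here $\mathrm{Clip}(v)=\min\{1,C/\|v\|\}v$, the $Z_t$ are independent standard Gaussian vectors, and the law of $W_0$ does not depend on the data. The batches are i.i.d., nonempty, and have a permutation-invariant law. This includes sampling without replacement with any batch size.

Let $R_0^k$ be the long-run value of $\mathbb E\|W_t\|^k$ for the loss $\|w\|^2/(2\eta)$, which steers straight to the origin. No loss achieves a smaller value.

**Main Theorem (Informal).** *Fix $d\ge2$, $k\ge1$, $R>R_0$ and $\varepsilon\ge0$. Among all losses whose iterates have long-run $k$-th moment at most $R^k$ on every dataset, the largest limiting value of $\delta$ is*
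$$(1+o(1))\,(R^k-R_0^k)\left(\frac{\eta C}{(2+k/d)\,\sigma^2\log n}\right)^{k}\qquad\text{as }n\to\infty .$$

The formula can be read as follows. Detecting one record takes about $n^2$ iterations and a counter with about $n$ distinguishable positions. Such a counter fills a ball of radius $n^{1/d}$, so the moment bound lets the process use it during only a fraction $n^{-k/d}$ of the time. Each verdict must therefore be remembered for $n^{2+k/d}$ iterations. With clipped gradients, remembering a bit that long requires moving a distance $(2+k/d)\sigma^2\log n/(\eta C)$ from the origin. The limiting $\delta$ is the mass that the moment bound allows at that distance.

For the upper bound, we exchange the two datasets separately outside and inside a ball of radius almost $n^{1/d}$. We use relative entropy outside and a spanning-forest formula inside. For the lower bound, we build a smooth loss that keeps the iterates near a long folded loop carrying a counter and two wells.

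### B. Comparison with Previous Work

The convergent bounds for non-convex losses in [6], [8], [9] assume a bounded domain. Bertazzi *et al.* [10] and Şimşekli *et al.* [11] work on $\mathbb R^d$ under structural assumptions that supply a restoring force. We assume only a property of the law of the iterates, which implies no rate of mixing. We know of no earlier upper or lower privacy bound under this assumption.

The closest idea is due to Polyanskiy and Wu [12]. They showed that a chain of Gaussian channels under an average power constraint forgets its *input* logarithmically slowly in total variation. Our elementary Lemma 1 combines their viewpoint with the contraction coefficient of [13]; see also [14] on contraction methods for mixing. In our problem the data enter at every step and the updates are clipped. The exponent $2+k/d$ arises from these two features.

Several tools are borrowed. Lemma 3 is a shift coupling in the style of [2], and a version for projected chains appears in [15]. That the number of memory states limits a test is the theme of Hellman and Cover [16]. We use it through the forest formula [17], in the manner of entrywise perturbation theory [18]. The lattice decomposition of a Gaussian is familiar from cryptography [19]. Our conversion of vector fields into gradients is an easy case of an idea of Alberti [20].

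### C. Notation

We write $\mathsf K\mu$ for the image of a law $\mu$ under a Markov kernel $\mathsf K$, and $\mu(f)=\int f\,d\mu$. The kernel of (1) is $\mathsf K$, and the law of $W_t$ is $\mu_t$. A prime on these objects refers to a neighboring dataset. We set $p=\mathbb P(1\in B_t)$ and $q=2+k/d$. The centered ball of radius $r$ is $\mathbb B(r)$, and $Q$ is the standard Gaussian tail function. A quantity is *negligible* if it is $O(n^{-a})$ for every $a>0$.

## II. Preliminaries

### A. Differential Privacy

Two datasets are neighbors if they differ in one entry. The hockey-stick divergence is
$$\mathsf E_\varepsilon(\mu\|\nu)=\sup_{\mathcal A}\,[\mu(\mathcal A)-e^\varepsilon\nu(\mathcal A)].$$
It is jointly convex, obeys the data processing inequality, and is at most $\mathsf E_0(\mu\|\nu)=\|\mu-\nu\|_{\rm TV}$. Releasing $W_T$ is $(\varepsilon,\delta)$-differentially private if $\mathsf E_\varepsilon(\mu_T\|\mu_T')\le\delta$ for all neighbors.

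Two Gaussians with covariance $\sigma^2I$ and means at distance $\sigma r$ have divergence
$$\theta_\varepsilon(r)=Q(\varepsilon/r-r/2)-e^\varepsilon Q(\varepsilon/r+r/2),$$
which increases with $r$ [13]. We also need adaptive Gaussian composition.

**Fact 1** ([21]). *Suppose that each of $\tilde Z_1,\dots,\tilde Z_t$ is, given its predecessors, Gaussian with covariance $I$ and mean of norm at most $a$. Then their joint law is within total variation $1-2Q(a\sqrt t/2)$ of the law of $(Z_1,\dots,Z_t)$.*

### B. Markov Chains

The transition laws of (1) are mutually absolutely continuous. Doob's theorem [22] therefore gives the following.

**Fact 2.** *If $\mathsf K$ has an invariant law $\pi$, then $\pi$ is unique and $\mu_T\to\pi$ in total variation from every initial law.*

**Fact 3** ([17, Ch. 6, Lemma 3.3]). *Consider a finite chain with $m$ non-absorbing states, from each of which absorption is certain. Each absorption probability is a ratio of two homogeneous polynomials of degree $m$ in the transition probabilities, with fixed nonnegative coefficients.*

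Hence, if the transition probabilities of two such chains agree up to factors $e^{\pm\xi}$, their absorption probabilities differ by at most $2m\xi$.

## III. Main Results

We first treat finite horizons and then compute the limit. All proofs are in Appendix B.

### A. Iterates Bounded with High Probability

**Lemma 1.** *Let $\mathsf M$ be a kernel with $\mathsf E_\varepsilon(\mathsf M(x)\|\mathsf M(y))\le\theta\le1$ for all $x,y$ in a nonempty set $\mathcal S$. If $\mu(\mathcal S^c)\le\tau$ and $\nu(\mathcal S^c)\le\tau$, then*
$$\mathsf E_\varepsilon(\mathsf M\mu\|\mathsf M\nu)\le\theta\,\mathsf E_\varepsilon(\mu\|\nu)+(1-\theta)\tau .$$

Because of the factor $1-\theta$, the tail term sums to at most $\tau$ under iteration.

**Theorem 1.** *Suppose that $\mathbb P(W_t\notin\mathcal W)\le\tau$ for every $t\ge0$, under each of two neighboring datasets. Then the following hold for all $T$.*

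*(a) If $\mathcal W$ has diameter $D$ and $\theta=\theta_\varepsilon((D+2\eta C)/\sigma)$, then*
$$\mathsf E_\varepsilon(\mu_T\|\mu_T')\le\frac{1-[(1-p)\theta]^T}{1-(1-p)\theta}\,\big(p\theta+(1-\theta)\tau\big).$$
*This remains true if $\psi_B(w)$ is replaced by $\psi_B(w)-\lambda w$ with $\lambda\in(0,1)$.*

*(b) If $\mathcal W=\mathbb B(r)$ with $r>0$, then, for a constant $C_0$ depending only on $d$ and $\eta C/\sigma$,*
$$\|\mu_T-\mu_T'\|_{\rm TV}\le\tau+\frac{C_0}{n}\Big(1+\frac r\sigma\Big)e^{\eta Cr/\sigma^2}.$$

Part (a) exceeds the projected bound of [6] by at most $\tau$. It also gives the convergent bound for weight decay sought there. Starting from zero, the regularized iterate is the sum of a vector of norm at most $\eta C/\lambda$ and an isotropic Gaussian of variance at most $\sigma^2/(2\lambda-\lambda^2)$. So for every $\kappa>0$, part (a) applies with
$$\tau=\mathbb P(\chi_d^2>\kappa^2),\qquad D=2\eta C/\lambda+2\kappa\sigma/\sqrt{2\lambda-\lambda^2}.$$

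Now suppose only that $\sup_t\mathbb E\|W_t\|^k\le R^k$ on both datasets. Apply Markov's inequality and part (b) with $\eta Cr/\sigma^2=\log n-(k+2)\log\log n$. This gives
$$\sup_T\|\mu_T-\mu_T'\|_{\rm TV}\le(1+o(1))\left(\frac{\eta CR}{\sigma^2\log n}\right)^k.\tag{2}$$

### B. Iterates with a Bounded Moment

**Definition 1.** A loss is *$(k,R)$-stable* if, for every dataset of size $n$, the process (1) has an invariant law $\pi$ with $\int\|w\|^kd\pi\le R^k$.

The bound $\sup_t\mathbb E\|W_t\|^k\le R^k$ on all datasets implies stability, by Lemma 4(i) below and Fact 2. For a stable loss, $\mathsf E_\varepsilon(\mu_T\|\mu_T')$ converges to $\mathsf E_\varepsilon(\pi\|\pi')$. Let $\delta_n(\varepsilon)$ be the supremum of this limit over all data domains, stable losses and pairs of neighbors.

**Theorem 2.** *Fix $d\ge2$, $k\ge1$, $\eta,C,\sigma>0$ and $R>R_0$, and put $r_n=q\sigma^2\log n/(\eta C)$. For any sequence of batch laws and any $0\le\varepsilon_n=o(\log n)$,*
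$$\lim_{n\to\infty}r_n^k\,\delta_n(\varepsilon_n)=R^k-R_0^k .$$
*The limit is the same if only $C^\infty$ losses on the data domain $\{0,1\}$ are allowed.*

The proof has three steps. For $\zeta\in(0,1/2)$, set
$$N=n^{q-\zeta(q-1)},\qquad \mathsf G'=\sum_{t\ge0}\frac1N\Big(1-\frac1N\Big)^t(\mathsf K')^t .$$
The kernel $\mathsf G'$ runs DP-SGD on the neighboring dataset for a geometric time of mean $N-1$. The first step shows that such a run hardly moves $\pi$. Composition would show this only for $N\ll n^2$.

**Proposition 1.** *Uniformly over stable losses and neighbors, $\|\mathsf G'\pi-\pi\|_{\rm TV}=O(n^{-\zeta/2})$.*

The second step shows that information older than $N$ iterations survives only far from the origin.

**Proposition 2.** *Let $r=(1-\zeta)\sigma^2\log N/(\eta C)$. Uniformly over stable losses and neighbors,*
$$\|\pi-\pi'\|_{\rm TV}\le\max\{\pi(\mathbb B(r)^c),\pi'(\mathbb B(r)^c)\}+n^{-\Omega(1)} .$$

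The third step is the matching construction.

**Proposition 3.** *For every sufficiently small $\zeta>0$ and all large $n$, there are a $(k,R)$-stable $C^\infty$ loss on the data domain $\{0,1\}$ and a set $\mathcal A$ with the following properties. For the all-zero dataset,*
$$\pi(\mathcal A)\ge(1-O(\zeta))(R^k-R_0^k)\,r_n^{-k}.$$
*For every other dataset, the invariant law gives $\mathcal A$ mass at most $n^{-\zeta/2}$. Moreover, if $W_0=0$, then $\sup_t\mathbb E\|W_t\|^k=O(1)$ on every dataset.*

The last assertion shows that the order $(\log n)^{-k}$ in (2) is optimal as well.

## IV. Discussion

A moment bound is enough for the privacy loss to converge. To guarantee a target $\delta$ from it, however, one needs $n=\exp(\Theta(\delta^{-1/k}))$ records, whereas $n=O(1/\delta)$ suffices with a projection. Increasing $\varepsilon$ by a constant does not help, because the event in Proposition 3 identifies the dataset almost with certainty. Exponential tails do restore a polynomial rate, by Theorem 1(b).

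Theorem 2 is asymptotic in $n$ and is not meant for numerical accounting. Its extremal losses are adversarial, and we do not control their smoothness constants. Two questions remain. Our upper bounds hold for $d=1$, but the construction needs a closed loop, so the true rate on the line is not determined here. Also, for the supremum over $T$ we have found the order but not the leading constant.

## Appendix A: Auxiliary Lemmas

Rescaling $w$ and $\ell$, we may assume that $\sigma=\eta=1$. The clipping constant becomes $c=\eta C/\sigma$.

A *field* is a measurable map $v(w,x)\in\mathbb R^d$ with $\|v\|\le c$. It defines the chain $w\mapsto w+v_B(w)+Z$, where $v_B$ is the average of $v(\cdot,x_i)$ over $i\in B$. DP-SGD is the case $v=-\mathrm{Clip}(\nabla\ell)$. Fact 2 and the lemmas below hold for all fields. We let $v_0(w)=-\mathrm{Clip}(w)$, with invariant law $\pi_0$, so that $R_0^k=\int\|w\|^kd\pi_0$.

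Implicit constants may depend on $d,c,k,R$ and, except in $O(\zeta)$, on $\zeta$. We put $\beta=(\log n)^{2/3}$. Then $\mathbb P(\|Z\|>\beta)$ is negligible and $e^{O(\beta)}=n^{o(1)}$.

**Lemma 2.** *Let $\varphi_a$ be the density of $\mathcal N(0,aI)$. For neighboring datasets and all $w,z$,*
$$\left|\frac{\mathbb E\,\varphi_a(z-v_B(w))}{\mathbb E\,\varphi_a(z-v'_B(w))}-1\right|\le\frac{ye^y}{n},\qquad y=\frac{2c(\|z\|+c)}{a}.$$
*Consequently, $\sup_w\mathrm{KL}(\mathsf K(w)\|\mathsf K'(w))=O(n^{-2})$.*

*Proof.* If the datasets differ in entry $i$, permutation invariance gives
$$\mathbb E\|v_B-v_B'\|\le2c\,\mathbb E\big[\mathbf 1\{i\in B\}/|B|\big]=2c/n.$$
On $\mathbb B(c)$, the function $v\mapsto\log\varphi_a(z-v)$ is $y/(2c)$-Lipschitz. Hence $v\mapsto\varphi_a(z-v)$ has Lipschitz constant at most $ye^y/(2c)$ times its minimum on that ball. This proves the first claim. The second follows by bounding KL by the $\chi^2$-divergence. ∎

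**Lemma 3.** *If $\|x-y\|\le2ct$, then $\|\mathsf K^t(x)-\mathsf K^t(y)\|_{\rm TV}\le1-2Q(2c\sqrt t)$.*

*Proof.* By convexity we may fix the batches. Let $X_j$ be the chain started at $x$, and put $Y_j=X_j+(1-j/t)(y-x)$. Then $Y_0=y$ and $Y_t=X_t$. Moreover, $Y$ follows the same recursion with noise
$$\tilde Z_j=Z_j+v_{B_j}(X_{j-1})-v_{B_j}(Y_{j-1})-(y-x)/t .$$
The shift has norm at most $4c$ and is determined by $\tilde Z_1,\dots,\tilde Z_{j-1}$. Apply Fact 1 and data processing. ∎

**Lemma 4.** *For kernels defined by fields, the following hold.*

*(i) If $\{\mu_t\}$ is tight, an invariant law exists.*

*(ii) Suppose that $\|\mathsf K_j(w)-\mathsf K(w)\|_{\rm TV}\to0$ in Lebesgue measure on bounded sets, and that the $\mathsf K_j$ have a tight sequence of invariant laws. Then these laws converge in total variation to an invariant law of $\mathsf K$.*

*(iii) Let $\Gamma$ be compact, let $\bar w$ be a nearest point of $\Gamma$ to $w$, and put $\Delta(w)=\|w-\bar w\|$. Suppose that $\langle v(w,x),w-\bar w\rangle\le-a\Delta(w)$ whenever $\Delta(w)\ge A$, where $a>0$. Then $\pi$ exists and $\pi(e^{\alpha\Delta})\le C_1$, with $\alpha,C_1>0$ depending only on $a,A,c,d$.*

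*(iv) Uniformly over invariant laws with $k$-th moment at most $R^k$,*
$$\pi(\mathbb B(r)^c)\le(R^k-R_0^k+o(1))\,r^{-k}\qquad\text{as }r\to\infty.$$

*Proof.* Laws of the form $\nu*\mathcal N(0,I)$ have uniformly bounded and uniformly Lipschitz densities. A tight family of them is therefore precompact in total variation. For (i), apply this to the averages $T^{-1}\sum_{t=1}^T\mu_t$, whose limit points are invariant. For (ii), every limit point has a density and is thus invariant for $\mathsf K$. Fact 2 gives uniqueness.

Part (iii) is a standard drift argument. Let $\xi=v_B(w)+Z$ and $Y=\|w-\bar w+\xi\|-\Delta(w)$. Then $\Delta(w+\xi)\le\Delta(w)+Y$ and $|Y|\le\|\xi\|$. If $\Delta(w)$ exceeds a sufficiently large constant, then
$$\mathbb EY\le-a+\frac{\mathbb E\|\xi\|^2}{2\Delta(w)}\le-\frac a2.$$
For small $\alpha$ and all $w$, it follows that
$$\mathbb Ee^{\alpha\Delta(w+\xi)}\le(1-\alpha a/4)e^{\alpha\Delta(w)}+C_2,$$
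where $C_2$ depends only on $a,A,c,d$. Iterate from a point of $\Gamma$, then use (i) and Fact 2. In particular, $\pi_0$ exists and $R_0<\infty$.

For (iv), note that $\|m+Z\|$ is stochastically increasing in $\|m\|$, and that
$$\|w+v_B(w)\|\ge(\|w\|-c)_+=\|w+v_0(w)\|.$$
By induction on $t$ and Fact 2, the norm under $\pi$ stochastically dominates the norm under $\pi_0$. Thus, for $r>1$,
$$R^k\ge\int_0^{\sqrt r}ks^{k-1}\pi_0(\mathbb B(s)^c)\,ds+(r^k-r^{k/2})\,\pi(\mathbb B(r)^c).$$
The integral tends to $R_0^k$. ∎

## Appendix B: Proofs of the Main Results

**Proof of Lemma 1.** Let $E=\mathsf E_\varepsilon(\mu\|\nu)$. If $E<\tau$, data processing suffices, so assume $E\ge\tau$.

Fix an event $\mathcal A$ and let $f(x)=\mathsf M(x)(\mathcal A)$. Let $a$ and $b$ be the infimum and supremum of $f$ on $\mathcal S$, so that $b-e^\varepsilon a\le\theta$. Truncating $f$ to $[a,b]$ changes it only outside $\mathcal S$. The truncated function is $a+(b-a)g$ with $0\le g\le1$, and $\mu(g)-e^\varepsilon\nu(g)\le E$. Therefore
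$$\begin{aligned}\mu(f)-e^\varepsilon\nu(f)&\le(1-e^\varepsilon)a+(b-a)E+(1-b)\tau+e^\varepsilon a\tau\\&=\tau+(b-e^\varepsilon a)(E-\tau)-(e^\varepsilon-1)a(1-E)\\&\le\tau+\theta(E-\tau).\qquad∎\end{aligned}$$

**Proof of Theorem 1.** (a) Set $\lambda=0$ if there is no weight decay. For both datasets, every update map sends $\mathcal W$ into the closed $c$-neighborhood $\mathcal S$ of $(1-\lambda)\mathcal W$. This set has diameter at most $D+2c$.

Condition on the batch by joint convexity, and apply Lemma 1 to the Gaussian kernel. The divergence between its inputs is at most $E_t=\mathsf E_\varepsilon(\mu_t\|\mu_t')$ if the batch misses the differing record, and at most $1$ otherwise. Hence
$$E_{t+1}\le(1-p)\theta E_t+p\theta+(1-\theta)\tau,\qquad E_0=0,$$
which gives the claim.

(b) Put $t=\lceil r/c\rceil$, $\kappa=2Q(2c\sqrt t)$ and $m=t\lceil1/\kappa\rceil$. Then $m=O((1+r)^{3/2}e^{2cr})$. Lemma 2, the chain rule and Pinsker's inequality give, for every $\mu$ and all $j\le m$,
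$$\|\mathsf K^j\mu-(\mathsf K')^j\mu\|_{\rm TV}\le\xi,\qquad\text{where }\xi=O(\sqrt m/n).$$
In particular, $E_T=\|\mu_T-\mu'_T\|_{\rm TV}$ is at most $\xi$ for $T\le m$. Also, for every $T$ and $j\le m$, the law $(\mathsf K')^j\mu_T$ has mass at most $\tau+\xi$ outside $\mathbb B(r)$.

By Lemma 3, Lemma 1 applies to $(\mathsf K')^t$ with $\varepsilon=0$ and $\theta=1-\kappa$. Applying it $\lceil1/\kappa\rceil$ times yields
$$E_{T+m}\le\tau+2\xi+e^{-1}(E_T-\tau-\xi)_+ .$$
By induction, $E_T\le\tau+3\xi$ for all $T$. ∎

**Proof of Proposition 1.** Let $\varrho=n^{(1-\zeta)/d}$, so that $N=n^{2-\zeta}\varrho^k$. Let $\tilde{\mathsf K}(w)$ equal $\mathsf K(w)$ on $\mathbb B(\varrho)$ and $\mathsf K'(w)$ elsewhere. Define $\tilde{\mathsf G}$ from $\tilde{\mathsf K}$ as $\mathsf G'$ is defined from $\mathsf K'$.

*Outside the ball.* Compare the paths of $\mathsf K$ and $\tilde{\mathsf K}$, started from $\pi$ and stopped at the geometric time. The first chain is stationary, so the chain rule and Lemma 2 give
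$$\mathrm{KL}(\pi\|\tilde{\mathsf G}\pi)\le N\,\pi(\mathbb B(\varrho)^c)\,O(n^{-2})=O(n^{-\zeta}).$$
Thus $\|\pi-\tilde{\mathsf G}\pi\|_{\rm TV}=O(n^{-\zeta/2})$.

*Inside the ball.* The kernels $\tilde{\mathsf K}$ and $\mathsf K'$ differ only on $\mathbb B(\varrho)$. We factor their steps from this ball through a finite set. Let $h=1/\log n$. By Poisson summation, uniformly in $m,y\in\mathbb R^d$,
$$\begin{aligned}h^d\sum_{i\in h\mathbb Z^d}\varphi_{1/2}(i-m)\varphi_{1/2}(y-i)&=\varphi_1(y-m)\,h^d\sum_{i\in h\mathbb Z^d}\varphi_{1/4}\Big(i-\frac{m+y}2\Big)\\&=\varphi_1(y-m)\big(1+O(e^{-\pi^2/(2h^2)})\big).\end{aligned}$$
For $w\in\mathbb B(\varrho)$, define probability weights on the lattice by
$$a_i(w)\propto\mathbf 1\{\|i-w\|\le\beta\}\,\mathbb E\,\varphi_{1/2}(i-w-v_B(w)),$$
and define $a_i'(w)$ likewise. The lattice points omitted by the indicator carry negligible weight. So $\mathsf K(w)$ is within negligible total variation of $\sum_ia_i(w)\mathcal N(i,I/2)$, and similarly for $\mathsf K'(w)$.

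Replace both kernels on $\mathbb B(\varrho)$ by these mixtures. Since $N\le n^q$, this changes $\tilde{\mathsf G}\pi$ and $\mathsf G'\pi$ negligibly. A step from the ball now draws a label $i$ and then a point from $\mathcal N(i,I/2)$. There are $\varrho^dn^{o(1)}$ labels. By Lemma 2,
$$e^{-\xi}a_i'(w)\le a_i(w)\le e^\xi a'_i(w),\qquad\xi=n^{-1+o(1)}.$$

Fix an event $\mathcal A$, and stop the process with probability $1/N$ before each step. Record only a start symbol, the successive labels, and finally whether the process stopped in $\mathcal A$. The record is a finite Markov chain with two absorbing states.

Its transition probability from a state $i$ to a label $j$ is $\int a_j\,d\nu_i$ for one process and $\int a_j'\,d\nu_i$ for the other. Here $\nu_i$ is the sub-probability law of the next point of $\mathbb B(\varrho)$ from which a step is taken. The measures $\nu_i$ are the same for both processes, and so are the transition probabilities into the absorbing states. Fact 3 now gives
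$$\|\tilde{\mathsf G}\pi-\mathsf G'\pi\|_{\rm TV}\le\varrho^dn^{-1+o(1)}=n^{-\zeta+o(1)}.\qquad∎$$

**Proof of Proposition 2.** Fix an event $\mathcal A$, and let $u(w)=\mathsf G'(w)(\mathcal A)$ and $\tilde\pi=\mathsf G'\pi$. By invariance and Proposition 1,
$$\pi(\mathcal A)-\pi'(\mathcal A)=\pi(u)-\pi'(u)+O(n^{-\zeta/2}).\tag{3}$$
We show that $u$ is nearly constant on $\mathbb B(r)$.

Let $\mathbb E_w$ refer to the chain $\mathsf K'$ started at $w$. The identity $\mathsf G'=N^{-1}I+(1-N^{-1})\mathsf K'\mathsf G'$ implies
$$|\mathbb E_wu(W_t)-u(w)|\le t/N,\qquad\|(\mathsf K')^t\nu-\nu\|_{\rm TV}\le t/N\quad\text{for }\nu\in\{\tilde\pi,\pi'\}.$$
Put $V(w)=\mathbb E_w(u(W_t)-u(w))^2$. Since
$$V(w)=[\mathbb E_wu^2(W_t)-u^2(w)]-2u(w)[\mathbb E_wu(W_t)-u(w)],$$
we get $\nu(V)\le3t/N$ for both choices of $\nu$. Markov's inequality under $\pi'$ then provides a point $y\in\mathbb B(4R)$ with $V(y)\le6t/N$.

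Take $t=\lceil(r+4R)/(2c)\rceil$. By Lemma 3, for each $w\in\mathbb B(r)$, the chains from $w$ and $y$ can be coupled to agree at time $t$ with probability at least
$$\kappa=2Q(2c\sqrt t)=N^{-(1-\zeta)+o(1)}.$$
Hence $\kappa(u(w)-u(y))^2\le2V(w)+2V(y)$, and so
$$\int_{\mathbb B(r)}(u-u(y))^2d\nu\le\frac{18t}{N\kappa}=n^{-\Omega(1)}.$$
By Proposition 1, a bound $n^{-\Omega(1)}$ also holds for $\nu=\pi$. Subtracting the constant $u(y)$ from $u$, we obtain
$$\pi(u)-\pi'(u)\le(1-u(y))\,\pi(\mathbb B(r)^c)+u(y)\,\pi'(\mathbb B(r)^c)+n^{-\Omega(1)}.$$
Together with (3), this proves the claim. ∎

**Proof of Proposition 3.** We construct a field first and turn it into a loss in the last step.

*Step 1: the well at the origin.* Write $w=(w_1,w_\perp)$. For $A\ge c$, let $v_A=v_0$ on $\{\|w\|<A\}$, and elsewhere let
$$v_A(w)=-(1-\zeta)c\,\mathrm{sgn}(w_1)e_1-\zeta c\,w_\perp/\|w_\perp\|,$$
with $0/0=0$. For every $A$, we have $\langle v_A(w),w\rangle\le-\zeta c\|w\|$ when $\|w\|\ge c$. By Lemma 4(ii) and (iii), the invariant laws $\pi_A$ converge to $\pi_0$, with all moments, as $A\to\infty$. Fix $A$ so that
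$$\int\|w\|^kd\pi_A\le R_0^k+\zeta .\tag{4}$$

*Step 2: the loop.* Since $d\ge2$, the grid $\{1,\dots,2m\}^d$ has a Hamiltonian cycle. Round its corners by a fixed smooth pattern, dilate by a large constant times $\log^4n$, and apply a rigid motion. For a suitable $m$, we obtain a closed unit-speed curve $\gamma$, with image $\Gamma$, such that:

- its length is $\Theta(n\log^2n)$, and $\Gamma\subset\mathbb B(n^{1/d+o(1)})$;
- its reach is at least $\log^4n$, so its curvature is at most $\log^{-4}n$;
- $\gamma(y)=ye_1$ for $|y|\le\log^4n$.

Let $\gamma(S(w))$ be a measurably chosen nearest point to $w$, at distance $\Delta(w)$. Let $\mathbf t(w)$ be the unit tangent there. Let $\mathbf n(w)$ be the unit vector from $w$ toward that point, with $\mathbf n=0$ on $\Gamma$. Call $w$ *regular* if $\Delta(w)\le\log^2n$.

Within the reach, $\nabla S=\gamma'(S)/(1-\langle\gamma''(S),w-\gamma(S)\rangle)$. Hence, on the ball of radius $\log^2n$ around a regular point $w$,
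$$\nabla S=\mathbf t(w)+O(\log^{-2}n).\tag{5}$$
Near the straight segment, $S(w)=w_1$ exactly.

Put $\alpha_-=2c(1-2\zeta)$ and $\alpha_+=2c(1+\zeta)$. Define lengths $s,\rho,h$ by
$$\alpha_-s=(q-1+\zeta)\log n,\qquad\alpha_-\rho=\alpha_+s+(1+\zeta)\log n,\qquad\alpha_-h=\alpha_+\rho+\zeta\log n.$$
Let $r=h+\rho$, so that $r=(1+O(\zeta))r_n$. Divide the loop into the arcs
$$I_1=[-s,0),\quad I_2=[0,h),\quad I_3=[h,r),\quad I_4=[r,r+\log^2n),$$
and the remaining arc $I_5$, of length $L=\Theta(n\log^2n)$. The wells will be at $0$ and $r$, and $I_5$ will be the counter.

*Step 3: the field.* The field depends on a tuning parameter $z\in[0,1]$. For regular $w$ and $|\phi|\le c$, let
$$m_w(\phi)=\mathbb E\big[S(w+\zeta c\,\mathbf n(w)+\phi\,\mathbf t(w)+Z)-S(w)\ \big|\ \|Z\|\le\beta\big].$$
By (5), $m_w(0)=o(1)$ and $m_w'=1+o(1)$. So the equation $m_w(\phi)=cz/(4n)$ has a unique solution $\phi_w(z)=o(1)$. It is measurable in $w$ and continuous in $z$. This choice cancels the drift caused by curvature.

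Set $v=v_0$ if $\|w\|<A$ or $\|w\|\ge n$. Elsewhere set $v(w,x)=\zeta c\,\mathbf n(w)+\phi\,\mathbf t(w)$. Here $\phi=0$ at irregular points, and at regular points
$$\phi=\begin{cases}(1-\zeta)c,&S(w)\in I_1\cup I_3,\\-(1-\zeta)c,&S(w)\in I_2\cup I_4,\\\phi_w(z)+cx/3,&S(w)\in I_5.\end{cases}$$
Then $\|v\|\le c$. Lemma 4(iii) applies to $\Gamma$ with $a=\zeta c$. Thus, for every dataset and every $z$, an invariant law exists and
$$\pi(e^{\alpha\Delta})=O(1)\tag{6}$$
for a constant $\alpha>0$. In particular, irregular points have negligible mass. For an arc $J$, we write $\pi(J)$ for the mass of the regular points with $S\in J$.

Suppose the dataset contains $j$ ones. The batch average of the records then has mean $j/n$. On $I_5$, the mean increment of $S$ given $\|Z\|\le\beta$ is therefore at least $c(z+j)/(4n)$. It is exactly zero if $z=j=0$.

*Step 4: test functions.* Orient an arc of the loop. For a regular $w$ with $S(w)$ in that arc, let $X$ be the one-step increment of $S$, conditioned on $\|Z\|\le\beta$ and counted positively along the orientation. Then $|X|\le2\beta$. Say that the arc *admits exponent $\alpha$ with gap $g$* if, at all such $w$,
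$$\mathbb E\int_0^Xe^{\alpha y}dy\le-g.$$
For a small constant $g_0>0$, the following types are admissible.

| Type | Arc | Exponent | Gap |
|---|---|---|---|
| U | in $(I_1\cup\dots\cup I_4)\setminus(-A,A)$, oriented against the drift | $\alpha_-$ | $g_0$ |
| U₀ | as for U | $0$ | $g_0$ |
| D | in $I_1\cup\dots\cup I_4$, either orientation | $-\alpha_+$ | $g_0$ |
| F | $I_5$, when $\mathbb EX\le0$ | $-1/L$ | $g_0/L$ |
| B | $I_5$, when $\mathbb EX\le-c/(4n)$ | $g_0/n$ | $0$ |

In the first three rows, $X$ is a Gaussian of variance one, apart from the conditioning. For U and U₀, its mean is $-(1-\zeta)c$, and $\mathbb Ee^{\alpha_-X}=e^{-\alpha_-\zeta c}+o(1)$. For D, its mean is at most $c$, so $\mathbb Ee^{-\alpha_+X}\ge e^{\alpha_+\zeta c}-o(1)$. In the last two rows, the expectation equals $\mathbb EX+(\frac12+o(1))\alpha\mathbb EX^2$, and $\mathbb EX^2=\Theta(1)$ by (5).

A *ramp* is an oriented arc, running from its *foot* to its *top*, made of at most four such pieces, each of length $\Omega(\log n)$. Its *profile* $f$ equals $1$ at the foot and satisfies $f'=\alpha f$ on a piece with exponent $\alpha$. At each junction, $f$ is divided by $M=e^{4\alpha_+\beta}=n^{o(1)}$. The *height* of the ramp is $\int f$.

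**Claim.** *Suppose that two ramps with disjoint interiors and heights $H,\hat H$ reach a common top from opposite sides. Let $J$ be a non-initial piece of the first ramp, with gap $g>0$. Then*
$$\pi(J)\le\frac{H}{g\inf_Jf}\Big[n^{o(1)}\Big(\frac1H+\frac1{\hat H}\Big)+\text{negligible}\Big].\tag{7}$$

To prove this, let $\Phi$ be zero off the ramps. On each ramp, let it be the integral of the profile from the foot, divided by the height. Thus $0\le\Phi\le1$. In stationarity, $\Phi(S(W_t))$ has mean increment zero. Irregular starting points and the event $\|Z\|>\beta$ contribute negligibly. The remaining steps fall into three cases.

- If $S(w)$ is within $2\beta$ of a foot, the next value of $\Phi$ is at most $n^{o(1)}(1/H+1/\hat H)$.
- If $S(w)$ is off the ramps and farther from the feet, the increment is zero.
- Otherwise, extend the formula for $\Phi$ analytically from the piece containing $S(w)$. This extension dominates $\Phi$ within distance $2\beta$ of $S(w)$. Indeed, all exponents lie in $[-\alpha_+,\alpha_+]$, so the factor $M$ makes the true slope no larger than the extended slope after a junction, and no smaller before one. Past the top, $\Phi$ decreases while the extension increases. The mean increment is therefore at most minus the gap times the slope of $\Phi$ at $S(w)$.

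All points in the third case contribute nonpositively, and those in $J$ contribute at most $-\pi(J)\,g\inf_Jf/H$. This proves (7).

*Step 5: the masses of the arcs.* We apply (7) three times.

(a) *Any dataset and any $z$.* The first ramp starts at $-A$ and runs in the negative direction through $[-s,-A]$ (U) and $I_5$ (F). The second is $I_4$ (U), with foot $r$. Then $H=n^{1+o(1)}e^{\alpha_-s}$, the prefactor in (7) for $J=I_5$ is $n^{2+o(1)}$, and $1/\hat H$ is negligible. Hence
$$\pi(I_5)\le n^{1+o(1)}e^{-\alpha_-s}=n^{-k/d-\zeta+o(1)}.\tag{8}$$

(b) *The case $z+j\ge1$.* The first ramp starts at $A$ and runs in the positive direction through $[A,h)$ (U), $I_3$ (D) and $I_4$ (U₀). The second is $I_5$ (B), with foot $-s$. Then $H=n^{o(1)}e^{\alpha_-h}$, the prefactor for $I_3$ and $I_4$ is $n^{o(1)}e^{\alpha_+\rho}$, and $1/\hat H$ is negligible. Hence
$$\pi(I_3\cup I_4)\le n^{o(1)}e^{\alpha_+\rho-\alpha_-h}=n^{-\zeta+o(1)}.\tag{9}$$

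(c) *The case $z=j=0$.* The first ramp starts at $r$ and runs in the positive direction through $I_4$ (U), $I_5$ (F), $[-s,A)$ (D) and $[A,h)$ (U₀). The second is $I_3$ (U), with foot $r$. Now $1/H$ is negligible and $\hat H=\Theta(e^{\alpha_-\rho})$. The prefactor for the last two pieces is $n^{1+o(1)}e^{\alpha_+s}$. Hence
$$\pi(I_1\cup I_2)\le n^{1+o(1)}e^{\alpha_+s-\alpha_-\rho}=n^{-\zeta+o(1)}.$$
Together with (8), this gives $\pi(I_3\cup I_4)\to1$.

Let $\mathcal A$ be the set of regular points with $S\in I_3\cup I_4$. For the all-zero dataset, $\pi(\mathcal A)$ is continuous in $z$, by (6) and Lemma 4(ii). It is $1-o(1)$ at $z=0$ and at most $n^{-\zeta+o(1)}$ at $z=1$. We can therefore fix $z$ so that
$$\pi(\mathcal A)=(R^k-R_0^k-2\zeta)\,r^{-k}.\tag{10}$$
Every other dataset satisfies (9).

*Step 6: stability.* Consider any dataset. Let $V(y)=|y|$ for $y\le h$, and $V(y)=(h/\rho)|y-r|$ for $y\ge h$. Near $h$, this function is the minimum of its two branches. Let $\Phi=V^{k+2}$ within distance $2\beta$ of $I_1\cup\dots\cup I_4$, and let $\Phi=0$ on the rest of the loop.

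On $I_1\cup\dots\cup I_4$, outside $(-A,A)$, the drift has size $(1-\zeta)c$ and points toward the zero of the current branch. Taylor's formula thus bounds the conditioned mean increment of $\Phi$ on these four arcs by $O(1)-\Omega(V^{k+1})$. Also, $\Phi\le(\log n)^{O(1)}$ everywhere. By (8), all remaining steps contribute $o(1)$ in stationarity. So $V(S)^{k+1}$ has bounded integral over the regular points of the four arcs.

Let $\mathcal A_0$ be the set of regular points with $S\in I_1\cup I_2$. Using (6), we obtain
$$\int_{\mathcal A_0}\|w\|^{k+1}d\pi+\int_{\mathcal A}\|w-re_1\|^{k+1}d\pi=O(1).\tag{11}$$
We now bound the $k$-th moment on three regions.

- Outside $\mathcal A_0\cup\mathcal A$, use $\|w\|\le n^{1/d+o(1)}+\Delta(w)$. By (6) and (8), the contribution is $o(1)$.
- On $\mathcal A$, Hölder's inequality, (11) and $\pi(\mathcal A)\to0$ give $\int_{\mathcal A}\|w-re_1\|^kd\pi=o(1)$. By Minkowski's inequality, (9) and (10), the contribution is at most $R^k-R_0^k-2\zeta+o(1)$.
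- On $\mathcal A_0$, note that $\pi(\mathcal A_0)\to1$. By (11), the invariant laws are tight along any sequence of datasets with $n\to\infty$. On each fixed ball, the field eventually equals $v_A$ almost everywhere. Lemma 4(ii) gives $\pi\to\pi_A$, and (11) gives uniform integrability. By (4), the contribution is at most $R_0^k+\zeta+o(1)$.

Thus $\int\|w\|^kd\pi\le R^k-\zeta+o(1)$, uniformly over datasets.

*Step 7: a smooth loss.* Fix a large $n$ and $x\in\{0,1\}$. Exhaust the annulus $\{c<\|w\|<n\}$ by finite unions of ever smaller dyadic cubes. On each cube, take an affine function whose gradient is the average of $-v(w,x)-w$ over the cube. Multiply it by a smooth cutoff supported inside the cube and equal to $1$ on all but a vanishing fraction of it. Summing over the cubes gives smooth functions $g_m(\cdot,x)$, compactly supported in the annulus, with $\nabla g_m\to-v-w$ in measure there.

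Set $\ell_m(w,x)=\|w\|^2/2+g_m(w,x)$. The fields $-\mathrm{Clip}(\nabla\ell_m)$ converge to $v$ in measure on the annulus and equal $v=v_0$ outside it. By Lemma 4(ii) and (iii), their invariant laws converge to those of $v$, in total variation and in $k$-th moment. There are finitely many datasets. So for large $m$, the loss $\ell_m$ is stable, and (9) and (10) give the two asserted bounds on the mass of $\mathcal A$.

Finally, every $w\in\mathbb B(c)$ has $\mathsf K(w)=\mathcal N(0,I)$. If $W_0=0$, invariance gives $\pi\ge\pi(\mathbb B(c))\mu_1$, and hence $\mu_t\le\pi/\pi(\mathbb B(c))$ for all $t\ge1$. Since $\pi(\mathbb B(2R))\ge1/2$, one more step of the chain shows that $\pi(\mathbb B(c))=\Omega(1)$. Therefore $\sup_t\mathbb E\|W_t\|^k=O(1)$. ∎

**Proof of Theorem 2.** The radius in Proposition 2 is $(1-O(\zeta))r_n$. That proposition and Lemma 4(iv) give
$$\limsup_{n\to\infty}r_n^k\,\delta_n(\varepsilon_n)\le(1+O(\zeta))(R^k-R_0^k).$$
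Proposition 3, applied to the all-zero dataset and one of its neighbors, gives
$$\delta_n(\varepsilon_n)\ge(1-O(\zeta))(R^k-R_0^k)\,r_n^{-k}-e^{\varepsilon_n}n^{-\zeta/2}.$$
The last term is $o(r_n^{-k})$ because $\varepsilon_n=o(\log n)$. Letting $\zeta\to0$ completes the proof. ∎
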